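# An asymptotically optimal algorithm for nonexpansive mappings on hyperbolic spaces and the limits of extrapolation on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial algorithms may leave the convex hull of the points already computed. We ask how much any extrapolation of this kind can gain. Let $N(R,\varepsilon)$ be the least number of evaluations with which a deterministic method finds a point moved by at most $\varepsilon$, for every nonexpansive mapping that has a fixed point within distance $R$ of the starting point. Without extrapolation, at least $R/\varepsilon-1$ evaluations are needed. On the hyperbolic space of curvature $-1$ and dimension $m\ge2$, we prove that $N(R,\varepsilon)\sim R/\rho$ as $R\to\infty$ with $m$ and $\varepsilon$ fixed. Here $e^{-\rho}$ is the best linear rate attainable for $e^{-\varepsilon}$-contractions of $\mathbb R^{m-1}$. Always $\rho>\varepsilon$, and $\rho=\ln(1+e^{\varepsilon})$ on the hyperbolic plane. For resolvents of monotone vector fields on that plane, the constant is $\ln(1+e^{2\varepsilon})$. On every Hadamard manifold with curvature at least $-1$, and for fixed $\varepsilon\le1$, the number $N(R,\varepsilon)$ equals the logarithm of the volume of the ball of radius $R$, up to a factor $O(\ln R)$.

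**Keywords:** fixed point problem; Hadamard manifold; inertial Mann method; nonexpansive mapping; query complexity

**Mathematics Subject Classification:** 47H09, 47J25, 53C20, 65Y20

## 1. Introduction

Many minimization, inclusion and equilibrium problems on a Hadamard manifold $M$ reduce to the equation

$$x=F(x),\tag{1.1}$$

where $F:M\to M$ is nonexpansive, that is, $1$-Lipschitz. Its solution set is denoted by $\mathrm{Fix}(F)$. We call $x$ an *$\varepsilon$-fixed point* if $d(x,F(x))\le\varepsilon$.

The Mann and Halpern algorithms were studied in this setting by Li et al. [2]. They only interpolate between known points. Following Polyak [3] and Maingé [4], Khammahawong, Chaipunya and Kumam [1] proposed the inertial Mann algorithm

$$y_n=\exp_{x_n}(-\lambda_n\exp_{x_n}^{-1}x_{n-1}),\qquad x_{n+1}=\exp_{y_n}\big((1-\gamma_n)\exp_{y_n}^{-1}F(y_n)\big).\tag{1.2}$$

They work on manifolds, rather than general geodesic spaces, so that a geodesic can be prolonged. They report a numerical speed-up on flat manifolds and on hyperbolic $3$-space. This raises a question about the manifold itself: how many evaluations of $F$ can be saved by going beyond interpolation?

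Fix a starting point $o\in M$. A *method* is a deterministic rule that chooses points one after another, receives the exact value of $F$ at each of them, and finally returns a point. It may depend on $M$, $o$, $R$ and $\varepsilon$. Let $N_M(R,\varepsilon)$ be the least number of evaluations with which some method returns an $\varepsilon$-fixed point of every nonexpansive $F$ having a fixed point in the closed ball $B(o,R)$. A method is *interpolating* if each point that it evaluates or returns lies in the closed convex hull of $o$ and the values received so far. Interpolating methods need at least $R/\varepsilon-1$ evaluations (Proposition 2), and the Halpern algorithm attains this order [5, 6].

In Hilbert spaces of large dimension, Park and Ryu [7] proved that no deterministic method improves on the Halpern algorithm. In Euclidean spaces of fixed dimension, contractions can be handled faster than by iteration; see Sikorski and Woźniakowski [8] and Sikorski et al. [9]. On manifolds, the closest results concern geodesic convex minimization. Rusciano [10] bounded the number of subgradient queries by the logarithm of a volume. Building on Hamilton and Moitra [11], Criscitiello and Boumal [12, 13] proved lower bounds of order $R/\ln R$ on hyperbolic spaces and related manifolds. Matching orders for minimization on hyperbolic space were obtained recently in [14, 15]. We know of no earlier determination of the leading constant for (1.1) on a curved manifold of fixed dimension.

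Our main result (Theorem 1) provides this constant for the hyperbolic space $\mathbb H^m$ of curvature $-1$. For fixed $m\ge2$ and $\varepsilon>0$,

$$\lim_{R\to\infty}\frac{N_{\mathbb H^m}(R,\varepsilon)}{R}=\frac1{\rho_{m-1}(\varepsilon)},\tag{1.3}$$

where $e^{-\rho_k(\varepsilon)}$ is the optimal linear rate for $e^{-\varepsilon}$-contractions of $\mathbb R^k$. Thus the nonexpansive problem in hyperbolic space is asymptotically equivalent to a contraction problem on its boundary. The distance $R$ becomes the logarithm of the required precision, and the tolerance becomes the contraction factor. Moreover,

$$\varepsilon<\rho_{m-1}(\varepsilon)\le\rho_1(\varepsilon)=\ln(1+e^\varepsilon).$$

So extrapolation gives a strict asymptotic gain in every finite dimension. However, no method can advance faster than $\ln(1+e^\varepsilon)$ per evaluation in the long run and in the worst case. This applies to (1.2) with any deterministic rule for its parameters.

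On a general Hadamard manifold with curvature at least $-1$, we show that volume growth determines $N_M(R,\varepsilon)$ up to a factor $O(\ln R)$, for fixed $\varepsilon\le1$ (Theorem 2). Among symmetric Hadamard manifolds, extrapolation improves the order in $R$ only on the flat ones.

We count evaluations only, and the limit (1.3) is not claimed to be uniform in $m$ or $\varepsilon$. The optimal algorithm uses Mann steps, but it is not of the form (1.2).

Section 2 collects the geometric tools and treats the Euclidean problem. Section 3 contains the algorithm and the main theorems. Section 4 deals with inclusion and equilibrium problems, where the constant is different. Examples are given in Section 5, and Section 6 concludes.

## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold of dimension $m\ge2$, with Riemannian metric $\langle\cdot|\cdot\rangle$ and distance $d$. Balls are closed, $|\cdot|$ is the Euclidean norm, and $v_m$ is the volume of the unit ball of $\mathbb R^m$. A *$q$-contraction* is a $q$-Lipschitz mapping with $q<1$. For $y\in M$ and $s\ge0$, let $\Phi_y^s(x)$ be the point reached by moving from $x$ towards $y$ through the distance $\min\{s,d(x,y)\}$.

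**Proposition 1.** [16, 17] *The following statements hold.*

(i) *The mappings $\exp_x^{-1}$ and the projections onto closed convex sets are nonexpansive. For $t\in[0,1]$, the mapping $x\mapsto\exp_z(t\exp_z^{-1}x)$ is $t$-Lipschitz.*

(ii) *The mapping $\Phi_y^s$ is the proximal mapping of $s\,d(\cdot,y)$, and hence is nonexpansive. Consequently,*
$$d(\Phi_y^s(x),\Phi_y^{s'}(x'))\le d(x,x')+|s-s'|.$$

(iii) *A ball of radius $r$ has volume at least $v_mr^m$. If the sectional curvature is at least $-1$, its volume is at most that of a ball of radius $r$ in $\mathbb H^m$.*

Let $F$ be nonexpansive, $z\in\mathrm{Fix}(F)$ and $\upsilon=\exp_x^{-1}F(x)$. By (i), $\|\upsilon-\exp_x^{-1}z\|\le\|\exp_x^{-1}z\|$. Squaring and using (i) again, we obtain

$$\langle\upsilon|\exp_x^{-1}y\rangle\ge\|\upsilon\|\left(\tfrac12\|\upsilon\|-d(y,z)\right),\qquad\forall y\in M.\tag{2.1}$$

**Lemma 1.**

(i) [10, Theorem 2] *For every absolutely continuous probability measure on $M$, there is $x\in M$ such that each set $\{y:\langle\upsilon|\exp_x^{-1}y\rangle>0\}$, $\upsilon\in T_xM$, has measure at most $m/(m+1)$.*

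(ii) [18] *A half-space whose boundary passes through the centroid of a convex body in $\mathbb R^k$ contains at most the fraction $1-1/e$ of its volume.*

(iii) [19] *A $q$-Lipschitz mapping from a subset of $\mathbb R^k$ into $\mathbb R^k$ has a $q$-Lipschitz extension to $\mathbb R^k$.*

We use the half-space model $\mathbb H^m=\{(u,h):u\in\mathbb R^{m-1},\ h>0\}$ with the metric $(|du|^2+dh^2)/h^2$. We call $h$ the *height* and write $\pi(u,h)=u$. For $x=(u,h)$ and $x'=(u',h')$,

$$\cosh d(x,x')=\frac{|u-u'|^2+h^2+h'^2}{2hh'}=\frac{|u-u'|^2}{2hh'}+\cosh\ln\frac h{h'},\tag{2.2}$$

$$\left|\ln\frac h{h'}\right|\le d(x,x')\le\frac{|u-u'|}h+\left|\ln\frac h{h'}\right|.\tag{2.3}$$

A *Mann step* replaces $x$ by the midpoint $x^+$ of $x$ and $F(x)$. For $z\in\mathrm{Fix}(F)$, the hyperbolic median formula gives

$$\cosh d(x^+,z)=\frac{\cosh d(x,z)+\cosh d(F(x),z)}{2\cosh\frac12d(x,F(x))}\le\frac{\cosh d(x,z)}{\cosh\frac12d(x,F(x))}.\tag{2.4}$$

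We now define the constant in (1.3).

**Definition 1.** Let $k\ge1$, $\varepsilon>0$ and $q=e^{-\varepsilon}$. Consider the $q$-contractions of $\mathbb R^k$ whose fixed point lies in the unit ball $\mathbb B$. Let $r_n=r_n(k,q)$ be the infimum, over all methods using $n$ evaluations, of the worst-case distance from the returned point to the fixed point. We put

$$\rho_k(\varepsilon):=\lim_{n\to\infty}\frac1n\ln\frac1{r_n}=\sup_{n\ge1}\frac1n\ln\frac1{r_n}.\tag{2.5}$$

Running one method after another, with a translation and a rescaling in between, shows that $r_{n+n'}\le r_nr_{n'}$. So the limit exists and equals the supremum, by Fekete's lemma.

Part (i) of the next lemma goes back to the envelope algorithm of [8], and part (ii) to the centroid method (see [9]). We give proofs for our normalization.

**Lemma 2.** *For all $k\ge1$ and $\varepsilon>0$:*

(i) $\rho_k(\varepsilon)\le\rho_1(\varepsilon)=\ln(1+e^\varepsilon)$;

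(ii) $\rho_k(\varepsilon)\ge\frac1k\ln\frac e{e-1}$;

(iii) $\rho_k(\varepsilon)>\varepsilon$.

*Proof.* (i) Mappings of the form $u\mapsto(G(u_1),0,\dots,0)$ show that $\rho_k\le\rho_1$. Let $k=1$. If $g=G(0)\ge0$, the fixed point lies in $[g/(1+q),\min\{1,g/(1-q)\}]$, an interval of length at most $2q/(1+q)$. The case $g<0$ is symmetric. Hence $r_1\le q/(1+q)$.

For the converse, we construct the replies to a given method. We keep two $q$-contractions $G_-\le G_+$ that agree with all replies so far and have fixed points $u_-<u_+$. Initially $G_\pm\equiv\pm1$. Suppose that the value at $a$ is requested. By symmetry, assume $a\le(u_-+u_+)/2$. The function

$$G^\circ:=\max\{G_-,\ u_+-q|\cdot-u_+|\}\tag{2.6}$$

is a $q$-contraction between $G_-$ and $G_+$, and it fixes $u_+$. Reply $g=G^\circ(a)$, and replace $G_-$ and $G_+$ by

$$\max\{G_-,\ g-q|\cdot-a|\}\quad\text{and}\quad\min\{G_+,\ g+q|\cdot-a|\}.$$

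The new functions are ordered, lie between the old ones, and equal $g$ at $a$. The new $G_+$ still fixes $u_+$. If $g=G_-(a)$, then $G_-$ is unchanged. Otherwise its new fixed point is $\max\{u_-,\,u_+-\frac{2q}{1+q}(u_+-a)\}$. Thus $u_+-u_-$ is multiplied by at least $q/(1+q)$. The method cannot distinguish the final $G_-$ and $G_+$, so $r_n\ge(q/(1+q))^n$.

(ii) Let $u_*$ be the fixed point, and start with the body $2\mathbb B$. Evaluate $G$ at the centroid $u_j$ of the current body. Stop if $G(u_j)=u_j$, and otherwise keep the part where $\langle G(u_j)-u_j|\,\cdot-u_j\rangle\ge0$. Let $s$ be the least of the numbers $|G(u_j)-u_j|$ after $n$ steps. By (2.1), the ball of radius $\min\{1,s/2\}$ about $u_*$ has not been cut. Lemma 1(ii) gives $\min\{1,s/2\}\le2(1-1/e)^{n/k}$. Finally, the best $u_j$ is within $s/(1-q)$ of $u_*$.

(iii) For $\mathbf u=(u_1,\dots,u_{k+1})\in(\mathbb R^k)^{k+1}$ and $u_0=0$, put

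$$S_j(\mathbf u)=\{v\in\mathbb B:\ |u_{i+1}-v|\le q|u_i-v|\ \text{ for }0\le i<j\}\subset B(u_j,q^j).$$

The set of $\mathbf u$ with $S_{k+1}(\mathbf u)\neq\emptyset$ is compact. On it, the circumradius $\operatorname{rad}S_j(\mathbf u)$ is upper semicontinuous, because $S_j$ has a compact graph. Hence $\min_{1\le j\le k+1}q^{-j}\operatorname{rad}S_j(\mathbf u)$ attains a maximum $t\le1$.

Suppose that $t=1$, and take a maximizer. Then $B(u_j,q^j)$ is the smallest ball containing $S_j$. So $u_j$ is a convex combination of points $v\in S_j$ with $|v-u_j|=q^j$. Each such $v$ satisfies $|v-u_i|=q^i$ for all $i\le j$. Averaging the identity

$$|v-u_i|^2=|v-u_j|^2+2\langle v-u_j|u_j-u_i\rangle+|u_j-u_i|^2$$

gives $|u_j-u_i|^2=q^{2i}-q^{2j}$ for $0\le i<j\le k+1$. By polarization, the $k+1$ vectors $u_{i+1}-u_i$ are nonzero and pairwise orthogonal. This is impossible in $\mathbb R^k$, so $t<1$.

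Now compute $u_{j+1}=G(u_j)$ until $\operatorname{rad}S_j\le tq^j$. The fixed point lies in $S_j$. Move to the circumcenter of $S_j$ and apply $G$ another $k+1-j$ times. This shows that $r_{k+1}\le tq^{k+1}$, and (2.5) finishes the proof. □

We shall apply Euclidean methods to mappings that are only nearly contractive.

**Lemma 3.** *For all $k$, $q$ and $n\ge1$, there are $\sigma>0$ and a method $\mathcal E_n$ with the following property. The method makes $n$ evaluations of an arbitrary mapping $\widetilde G:\mathbb B\to\mathbb R^k$. If*

$$|\widetilde G(v)-\widetilde G(v')|\le q|v-v'|+\sigma\quad\forall v,v'\in\mathbb B,\qquad|v_*|\le\tfrac12,\qquad|\widetilde G(v_*)-v_*|\le\sigma,\tag{2.7}$$

*then it returns a point within $3r_n$ of $v_*$.*

*Proof.* By Lemma 2(i), $r_n>0$. Take a method $\mathcal E$ with $n$ evaluations and error at most $2r_n$. Define it arbitrarily on replies that no admissible contraction produces. Let $P$ be the projection onto $\mathbb B$.

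When $\mathcal E$ requests the value at $w_i$, put $v_i=P(w_i)$ and evaluate $\widetilde G(v_i)$. Reply with the point $g_i$ nearest to $\widetilde G(v_i)$ in

$$C_i=\bigcap_{j<i}B(g_j,q|v_i-v_j|),\qquad C_1=\mathbb R^k.$$

By induction and Lemma 1(iii), $C_i\ne\emptyset$. The method $\mathcal E_n$ returns the output of $\mathcal E$. For the analysis, define $g_{n+1}$ in the same way with $v_{n+1}=v_*$.

Suppose that $|g_j-\widetilde G(v_j)|\le s$ for $j<i$. Put $t=s+\sigma$, $\varrho_j=q|v_i-v_j|\le2$ and $\Delta=|g_i-\widetilde G(v_i)|$. Then $|\widetilde G(v_i)-g_j|\le\varrho_j+t$. For $\lambda\in(0,1)$, it follows that

$$|\lambda g_i+(1-\lambda)\widetilde G(v_i)-g_j|^2\le\varrho_j^2+(1-\lambda)(4t+t^2-\lambda\Delta^2).$$

If $\Delta^2>4t+t^2$, then $\lambda$ close to $1$ gives a point of $C_i$ nearer to $\widetilde G(v_i)$ than $g_i$. Hence $\Delta^2\le4t+t^2$. By induction, $|g_i-\widetilde G(v_i)|\le s_n(\sigma)$ for all $i\le n+1$, where $s_n(\sigma)\to0$ as $\sigma\to0$.

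Extend $v_i\mapsto g_i$ to a $q$-contraction $G$. Then $G\circ P$ is a $q$-contraction that agrees with all replies. Its fixed point is within $(s_n(\sigma)+\sigma)/(1-q)$ of $v_*$. Choose $\sigma$ so that this number is at most $\min\{1/2,r_n\}$. Then that fixed point lies in $\mathbb B$, and the output is within $2r_n$ of it. □

## 3. Main results

We first record what is possible without extrapolation.

**Proposition 2.** *On every Hadamard manifold, an interpolating method needs at least $R/\varepsilon-1$ evaluations in the worst case. This holds even for proximal mappings of convex functions.*

*Proof.* Take $F=\Phi_z^{s}$ with $d(o,z)=R$ and $s>\varepsilon$. After $n$ evaluations, the convex hull lies in $B(o,ns)$. All $\varepsilon$-fixed points lie in $B(z,\varepsilon)$. So $ns\ge R-\varepsilon$, and we let $s\to\varepsilon$. □

### 3.1. Hyperbolic spaces

Fix $\varepsilon>0$, and put $q=e^{-\varepsilon}$ and $r_n=r_n(m-1,q)$. Let $\ell$ be an integer with $\cosh^\ell(\varepsilon/2)\ge5$, and let $\mathcal M(x)$ be the result of $\ell$ Mann steps from $x$. A point $(b,\delta)\in\mathbb H^m$ is *accepted* if $(b',\delta')=\mathcal M(b,\delta)$ satisfies $|b'-b|\le\delta$ and $\delta'\le\delta$.

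**Algorithm 1.** Choose $n$ such that $\theta:=24r_n\le1/5$. Take $\sigma$ and $\mathcal E_n$ from Lemma 3, and choose $\omega\in(0,1)$ with $2(e^{10\omega}-1)\le\sigma$. Whenever an evaluated point is an $\varepsilon$-fixed point, stop and return it.

*Initialization.* Perform Mann steps from $o$ until a point $p$ with $d(p,F(p))\le\sqrt R$ is found. Choose half-space coordinates in which $p=(0,1)$ and $F(p)$ lies vertically below $p$. Set $(a,\delta)=(0,1)$.

Then repeat the following *round*.

1. Apply $\mathcal E_n$ to the mapping
$$\widetilde G(v):=\frac{\pi F(a+2\delta v,\ \delta/\omega)-a}{2\delta},\qquad v\in\mathbb B.\tag{3.1}$$
Let $\hat v$ be its output, and put $b=a+2\delta\hat v$.
2. Compute $\mathcal M(b,\theta\delta)$. If $(b,\theta\delta)$ is accepted, replace $(a,\delta)$ by $(\pi\mathcal M(b,\theta\delta),\ \theta\delta)$.
3. Otherwise, replace $(a,\delta)$ by $(\pi\mathcal M(a,\delta),\ \delta/5)$.

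**Remark 1.** Step 1 is the extrapolation. It uses values of $F$ on a small piece of a horosphere to predict a point far ahead. The prediction may be wrong, so Step 2 tests it, at a cost independent of $n$. Step 3 guarantees progress when the test fails.

In the next two lemmas, $F:\mathbb H^m\to\mathbb H^m$ is nonexpansive and $z=(u_*,h_*)\in\mathrm{Fix}(F)$. We use the $1$-Lipschitz function

$$D(a):=\sqrt{|a-u_*|^2+h_*^2},\qquad a\in\mathbb R^{m-1}.$$

**Lemma 4.** *Let $(b',\delta')=\mathcal M(b,\delta)$, and suppose that none of the $\ell$ evaluated points is an $\varepsilon$-fixed point.*

(i) *If $D(b)\le\delta$, then $D(b')\le\delta/5$.*

(ii) *If $D(b)\le\delta/2$, then $(b,\delta)$ is accepted.*

(iii) *If $(b,\delta)$ is accepted, then $D(b')\le\delta$.*

*Proof.* By (2.4) and (2.2),

$$\frac{D(b')^2+\delta'^2}{\delta'}\le\frac{D(b)^2+\delta^2}{5\delta}.\tag{3.2}$$

The left side is at least $\max\{2D(b'),\delta'\}$. If $D(b)\le\delta$, the right side is at most $2\delta/5$. This proves (i). It also proves (ii), because $|b'-b|\le D(b')+D(b)$.

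If $(b,\delta)$ is accepted, then (3.2) gives $5D(b')^2\le(D(b')+\delta)^2+\delta^2$. This is equivalent to $(2D(b')+\delta)(D(b')-\delta)\le0$, which proves (iii). □

The following estimate shows that $F$ nearly preserves the vertical line through $z$ at most heights. It is the reason why few predictions fail.

**Lemma 5.** *Suppose that $h_*\le1$, and put $E=d((u_*,1),F(u_*,1))$. For $H\ge h_*$, the height of $F(u_*,H)$ is at most $H$. If $H_1,H_2,\ldots\in[h_*,1]$ and $H_{j+1}\le H_j/5$, then*

$$\sum_j\frac{|\pi F(u_*,H_j)-u_*|^2}{H_j^2}\le3E.$$

*Proof.* The first claim follows from (2.3) and $d(F(u_*,H),z)\le\ln(H/h_*)$.

Put $T=\ln(1/h_*)$, and write $F(u_*,e^{-t})=(g(t),e^{-s(t)})$ for $t\in[0,T]$. This curve is $1$-Lipschitz, so $\dot s^2+e^{2s}|\dot g|^2\le1$ almost everywhere. Also $s(t)\ge t$, $s(0)\le E$, $s(T)=T$ and $g(T)=u_*$. Therefore

$$\int_0^Te^{2t}|\dot g|^2\,dt\le\int_0^T(1-\dot s^2)\,dt\le2\int_0^T(1-\dot s)\,dt=2s(0)\le2E.\tag{3.3}$$

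Let $t_j=\ln(1/H_j)$. The Cauchy–Schwarz inequality gives

$$e^{2t_j}|g(t_j)-u_*|^2\le\left(\int_{t_j}^Te^{t_j-t}\,e^t|\dot g|\,dt\right)^2\le\int_{t_j}^Te^{t_j-t}\,e^{2t}|\dot g|^2\,dt.$$

For each $t$, we have $\sum_{j:\,t_j\le t}e^{t_j-t}\le5/4$. Summing over $j$ and using (3.3) completes the proof. □

**Theorem 1.** *Let $m\ge2$ and $\varepsilon>0$. Then*

$$N_{\mathbb H^m}(R,\varepsilon)\ge\frac{R-1-\varepsilon}{\rho_{m-1}(\varepsilon)}\quad\forall R\ge1,\qquad\text{and}\qquad\lim_{R\to\infty}\frac{N_{\mathbb H^m}(R,\varepsilon)}R=\frac1{\rho_{m-1}(\varepsilon)}.$$

*In particular, $N_{\mathbb H^2}(R,\varepsilon)\sim R/\ln(1+e^\varepsilon)$ as $R\to\infty$.*

*Proof.* **Lower bound.** We adapt the classical Poincaré extension of a similarity. Take $o=(0,1)$ and $h_*=e^{1-R}$. Given a $q$-contraction $G$ of $\mathbb R^{m-1}$ with fixed point $u_*\in\mathbb B$, define

$$F(u,h):=\big(G(u),\ \max\{qh,h_*\}\big).$$

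Neither term on the right of (2.2) increases under $F$, so $F$ is nonexpansive. It fixes $(u_*,h_*)$, which lies in $B(o,R)$ by (2.3).

Let $(u,h)$ be an $\varepsilon$-fixed point. If $qh\ge h_*$, then (2.2) forces $G(u)=u$. If $qh<h_*$, then (2.2) gives

$$|G(u)-u|^2\le2(\cosh\varepsilon-1)\,hh_*\le(1-q)^2h_*^2/q^2.$$

In both cases $|u-u_*|\le h_*/q=e^{1+\varepsilon-R}$.

One evaluation of $F$ requires one evaluation of $G$. Hence a method for $F$ with $N$ evaluations shows that $r_N\le e^{1+\varepsilon-R}$. Since $r_N\ge e^{-N\rho_{m-1}(\varepsilon)}$ by (2.5), the lower bound follows.

**Upper bound.** Let $F$ be nonexpansive with a fixed point $z\in B(o,R)$, and run Algorithm 1. Constants in $O(\cdot)$ may depend on $m$, $\varepsilon$ and $n$, but not on $F$ or $R$.

By (2.4), the initialization takes at most $1+R/\ln\cosh(\sqrt R/2)=O(\sqrt R)$ evaluations, and $d(p,z)\le R$. Write $z=(u_*,h_*)$ and $F(p)=(0,h)$ with $h<1$. By (2.2), the inequality $d(F(p),z)\le d(p,z)$ means that $D(0)^2\le h$. Thus $|u_*|<1$ and $e^{-R}\le h_*<1$. In Lemma 5 we therefore have $E\le\sqrt R+2$.

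Call a round *completed* if the algorithm does not stop during it. By Lemma 4(i) and (iii), every completed round preserves the inequalities

$$e^{-R}\le h_*\le D(a)\le\delta.\tag{3.4}$$

It also divides $\delta$ by at least $5$. So the algorithm must stop, and it then returns an $\varepsilon$-fixed point. Moreover, at most $R/\ln(1/\theta)$ completed rounds end with acceptance.

Consider a completed round that starts at $(a,\delta)$, and put $H=\delta/\omega$. Call it *regular* if

$$\delta\le\omega,\qquad4h_*\le\theta\delta,\qquad|\pi F(u_*,H)-u_*|\le\omega^2H.\tag{3.5}$$

Since $h_*\le\delta\le1$ and $\delta$ decreases geometrically, each of the first two conditions fails in $O(1)$ rounds. Among the remaining rounds, Lemma 5 shows that the third fails at most $3E/\omega^4=O(\sqrt R)$ times.

We claim that every regular round ends with acceptance. Put $x_*=(u_*,H)$, and let $\hat h\le H$ be the height of $F(x_*)$. By (2.3) and (3.5),

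$$d(x_*,F(x_*))\le\omega^2+\ln(H/\hat h).$$

Every point $x_v=(a+2\delta v,H)$ with $v\in\mathbb B$ lies within $3\omega$ of $x_*$. At least one of these points was evaluated and was not an $\varepsilon$-fixed point. Hence $\varepsilon<6\omega+\omega^2+\ln(H/\hat h)$, and so

$$\hat h\le qe^{7\omega}H.\tag{3.6}$$

The height of each $F(x_v)$ is at most $e^{3\omega}\hat h$. Applying (2.2) to $d(F(x_v),F(x_{v'}))\le d(x_v,x_{v'})$, we get

$$|\widetilde G(v)-\widetilde G(v')|\le\frac{e^{3\omega}\hat h}{H}|v-v'|\le qe^{10\omega}|v-v'|.\tag{3.7}$$

The point $v_*=(u_*-a)/(2\delta)$ satisfies $|v_*|\le1/2$ by (3.4), and $|\widetilde G(v_*)-v_*|\le\omega/2$ by (3.5). By the choice of $\omega$, all conditions in (2.7) hold.

Lemma 3 now gives $|b-u_*|\le6r_n\delta=\theta\delta/4$. Together with (3.5), this yields $D(b)\le\theta\delta/2$. The claim follows from Lemma 4(ii).

A round ending with acceptance costs $n+\ell$ evaluations, and any other round costs at most $n+2\ell$. Consequently,

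$$N_{\mathbb H^m}(R,\varepsilon)\le\frac{n+\ell}{\ln(1/(24r_n))}\,R+O(\sqrt R).\tag{3.8}$$

Divide by $R$, let $R\to\infty$, and then let $n\to\infty$. Since $\ell$ does not depend on $n$, the coefficient tends to $1/\rho_{m-1}(\varepsilon)$. The last assertion follows from Lemma 2(i). □

By Proposition 2 and Lemma 2(iii), every interpolating method on $\mathbb H^m$ is asymptotically slower than the optimum by a factor of at least $\rho_{m-1}(\varepsilon)/\varepsilon>1$.

### 3.2. General Hadamard manifolds

Put $V(R)=\operatorname{vol}B(o,R)$. Part (i) below transfers the centerpoint method of [10] to fixed points. Part (ii) adapts the idea of [12] of making many instances agree by small local perturbations.

**Theorem 2.** *Let $M$ be a Hadamard manifold of dimension $m$, and let $0<\varepsilon\le1\le R$.*

(i) *We have*
$$N_M(R,\varepsilon)\le1+(m+1)\ln\frac{V(R)}{v_m(\varepsilon/4)^m}.$$

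(ii) *There are $c,R_0>0$, depending only on $m$, such that if the sectional curvature is at least $-1$ and $R\ge R_0$, then*
$$N_M(R,\varepsilon)\ge c\,\frac{\ln V(R)}{\ln R}.$$

*Proof.* Write $B=B(o,R)$.

(i) Let $z\in B$ be a fixed point, and start with $S=B$. Evaluate $F$ at the point $x$ given by Lemma 1(i) for the normalized volume on $S$. If $x$ is not an $\varepsilon$-fixed point, keep only those $y\in S$ with $\langle\exp_x^{-1}F(x)|\exp_x^{-1}y\rangle>0$, and repeat.

Each cut multiplies the volume by at most $m/(m+1)\le e^{-1/(m+1)}$. By (2.1), no point of $B\cap B(z,\varepsilon/2)$ is removed. This set contains a ball of radius $\varepsilon/4$, so Proposition 1(iii) gives the bound.

(ii) Let $R\ge2$. The letter $C$ denotes constants depending only on $m$. It suffices to treat $\varepsilon=1$. Consider a method with $n=N_M(R,1)$ evaluations. By (i) and Proposition 1(iii), $n\le CR$. Put $\eta=1/(R(n+1))$.

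Let $Z\subset B$ be a maximal set whose points have mutual distances at least $4$. Then $V(R)\le C\,\#Z$. For $z\in Z$, define $T_z^0:B\to B$ by

$$T_z^0(x)=\Phi_z^2\left(\exp_z\big((1-1/R)\exp_z^{-1}x\big)\right).$$

This mapping is $(1-1/R)$-Lipschitz, and

$$\min\{2,d(x,z)\}\le d(x,T_z^0(x))\le4.\tag{3.9}$$

Our instances will have the form $T\circ P$, where $T:B\to B$ and $P$ is the projection onto $B$. Since $d(P(x),T(P(x)))\le d(x,T(P(x)))$, we may assume that all requested and returned points lie in $B$.

After $i$ requests, we keep a nonempty set $Z_i\subset Z$ and mappings $T_z^i:B\to B$, $z\in Z_i$, with three properties:

- they agree with all replies so far;
- they are $(1-1/R+i\eta)$-Lipschitz;
- $d(T_z^i(x),T_z^0(x))\le i\eta$ for all $x\in B$.

Start with $Z_0=Z$. A repeated request receives its earlier reply, and nothing is changed. For a new request $x$, let $\varrho$ be the minimum of $1$ and the distances from $x$ to the earlier requests.

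All values $T_z^i(x)$, $z\in Z_i$, lie in one ball of radius $5\varrho$. Its center is the reply to the nearest earlier request if $\varrho<1$, and is $x$ if $\varrho=1$. By Proposition 1(iii), these values are covered by at most $(C/\eta)^m$ balls of radius $\eta\varrho$ centered at some of them. Choose such a ball that contains $T_z^i(x)$ for the largest number of $z$. Let $y$ be its center, and let $Z_{i+1}$ consist of these $z$. Reply $y$, and set

$$T_z^{i+1}(x')=\Phi_y^{s(x')}\big(T_z^i(x')\big),\qquad s(x')=\eta\max\{0,\varrho-d(x',x)\}.$$

The new mappings equal $y$ at $x$ and are unchanged at earlier requests. The other two properties follow from Proposition 1(ii).

For $z\in Z_n$, the mapping $T_z^n\circ P$ is a contraction with a fixed point in $B$. The method returns the same point $x$ for all of them. Hence $d(x,T_z^0(x))\le1+n\eta<2$, and (3.9) gives $d(x,z)<2$. It follows that $\#Z_n=1$. Therefore

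$$V(R)\le C\,\#Z\le C\,(C/\eta)^{mn}\le C\,(CR^2)^{mn}.$$

Since $V(R)\ge v_mR^m$, taking logarithms proves the claim for $R\ge R_0$. □

**Corollary 1.** *Fix $\varepsilon\in(0,1]$ and let $R\to\infty$.*

(i) *Suppose that $M$ has curvature at least $-1$. Then $N_M(R,\varepsilon)=O(R^\alpha)$ for some $\alpha<1$ if and only if $\ln V(R)=O(R^{\alpha'})$ for some $\alpha'<1$.*

(ii) *Suppose that $M$ is a symmetric space. Then $N_M(R,\varepsilon)=O(\ln R)$ if $M$ is flat, and $N_M(R,\varepsilon)=\Theta(R)$ otherwise.*

*Proof.* Part (i) and the upper bounds in (ii) follow from Theorem 2, since a symmetric space has at most exponential volume growth.

A nonflat symmetric Hadamard manifold contains a complete totally geodesic plane through $o$ of constant curvature $-\kappa^2<0$ [20]. Compose the mappings of this plane with the projection onto it, as in the preceding proof. Theorem 1, after rescaling the metric, gives

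$$N_M(R,\varepsilon)\ge N_{\mathbb H^2}(\kappa R,\kappa\varepsilon)\ge\frac{\kappa R-1-\kappa\varepsilon}{\ln(1+e^{\kappa\varepsilon})}.\tag{3.10}$$

This proves the lower bound. □

## 4. Applications

### 4.1. Inclusion problems

Consider the problem $\mathbf 0\in A(x)$, where $A$ is a multivalued vector field. The field is *monotone* if

$$\langle\upsilon|\exp_x^{-1}y\rangle+\langle\nu|\exp_y^{-1}x\rangle\le0,\qquad\forall\upsilon\in A(x),\ \nu\in A(y).$$

For $\mu>0$, its resolvent is $J_\mu^A(x)=\{y:\exp_y^{-1}x\in\mu A(y)\}$. The resolvent of a monotone field is single-valued on its domain, and its fixed point set is $A^{-1}(\mathbf 0)$. It is also *firmly nonexpansive* [21]. For a mapping $F$, this means that

$$\xi(s)=d\big(\exp_x(s\exp_x^{-1}F(x)),\ \exp_{x'}(s\exp_{x'}^{-1}F(x'))\big)$$

is nonincreasing on $[0,1]$ for all $x,x'$. If $x$ is an $\varepsilon$-fixed point of $J_\mu^A$, then $A(J_\mu^A(x))$ contains a vector of norm at most $\varepsilon/\mu$.

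**Theorem 3.** *Fix $m\ge2$ and $\varepsilon,\mu>0$.*

(i) *For firmly nonexpansive mappings $F:\mathbb H^m\to\mathbb H^m$ with a fixed point in $B(o,R)$, an $\varepsilon$-fixed point can be found with $(1+o(1))R/\rho_{m-1}(2\varepsilon)$ evaluations as $R\to\infty$.*

(ii) *On $\mathbb H^2$ and for $R\ge1$, every method needs at least $(R-2-2\varepsilon)/\ln(1+e^{2\varepsilon})$ evaluations in the worst case. This holds even when $F=J_\mu^A$ for a continuous single-valued monotone field $A$ with a zero in $B(o,R)$.*

*Thus, for everywhere defined resolvents of monotone fields on $\mathbb H^2$, the optimal number of evaluations is asymptotic to $R/\ln(1+e^{2\varepsilon})$.*

*Proof.* Put $q=e^{-\varepsilon}$.

(i) Run Algorithm 1 with $r_n$, $\sigma$ and $\mathcal E_n$ chosen for the factor $q^2$. In Step 1, apply $\mathcal E_n$ to

$$\widehat G(v):=(1+q^2)\widetilde G(v)-q^2v.$$

The estimates (3.6) and (3.7) remain valid in regular rounds, and $|\widehat G(v_*)-v_*|\le\omega$. It suffices to show that, for small enough $\omega$, every regular round satisfies

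$$|\widehat G(v)-\widehat G(v')|\le q^2|v-v'|+\sigma,\qquad\forall v,v'\in\mathbb B.\tag{4.1}$$

The count (3.8) then applies without change.

Suppose that (4.1) fails along a sequence of mappings, regular rounds and pairs $v,v'$ with $\omega\to0$. After the isometry $(u,h)\mapsto((u-u_*)/H,h/H)$, we have $x_*=(0,1)$ and $\delta=\omega$. By (3.6) and (3.7), we may pass to a subsequence along which

$$v-v'\to U,\qquad\widetilde G(v)-\widetilde G(v')\to W,\qquad\hat h\to e^{-\tau},\qquad\tau\in[\varepsilon,\infty].$$

If $\tau=\infty$, then $W=0$ by (3.7).

Let $\tau<\infty$. The geodesics from $x_v$ to $F(x_v)$ and from $x_{v'}$ to $F(x_{v'})$ both converge to $s\mapsto(0,e^{-\tau s})$. Their endpoints differ by $O(\omega)$, and geodesics depend smoothly on their endpoints. So, along a further subsequence, their coordinate difference divided by $2\omega$ converges to a Jacobi field $Y$. Since $\xi(s)/(2\omega)\to\|Y(s)\|$, this norm is nonincreasing.

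The tangential part of $Y$ is linear in $s$ and vanishes at $s=0$. Hence the norm of the normal part is also nonincreasing. In the parallel frame $h\,\partial/\partial u_i$, the normal part is

$$\frac{\sinh((1-s)\tau)\,U+\sinh(s\tau)\,e^\tau W}{\sinh\tau}.$$

Differentiating its squared norm at $s=1$ gives $e^\tau\cosh\tau\,|W|^2\le\langle U|W\rangle$.

In both cases, $(1+q^2)|W|^2\le2q^2\langle U|W\rangle$. Equivalently, $|(1+q^2)W-q^2U|\le q^2|U|$. This contradicts the failure of (4.1).

(ii) By scaling $A$, we may take $\mu=1$. Put $o=(0,1)$, $h_*=e^{1-R}$ and

$$\Lambda=\frac{e^{2\varepsilon}-1}{2\varepsilon},\qquad\beta(h)=\varepsilon\min\{1,\max\{0,\ln(h/h_*)\}\}.$$

Fix $\bar q\in(0,q^2)$. For a $\bar q$-contraction $G$ of $\mathbb R$ with fixed point $u_*\in[-1,1]$, define

$$L(a)=\frac{q^2a+G(a)}{1+q^2},\qquad f(y)=\frac{L^{-1}(y)-y}{\Lambda},\qquad A_G(y,h)=\big(f(y),\ \beta(h)h\big).$$

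The function $L$ is an increasing bi-Lipschitz bijection with slope at most $2q^2/(1+q^2)$. Hence $f$ is Lipschitz, has slope at least $\varepsilon$, and vanishes at $u_*$. In particular, $A_G$ vanishes at $(u_*,h_*)\in B(o,R)$.

Along a geodesic $\varphi=(y,h)$, the quantity $\dot y/h^2$ is constant, and the derivative of $\dot h/h$ is $-\dot y^2/h^2$. Therefore, almost everywhere,

$$\frac d{dt}\langle A_G(\varphi)|\dot\varphi\rangle=\frac{(f'(y)-\beta(h))\,\dot y^2+h\beta'(h)\,\dot h^2}{h^2}\ge0,$$

where the first term is absent for vertical geodesics. So $A_G$ is monotone. For any $x$, the field $w\mapsto A_G(w)-\exp_w^{-1}x$ points outward on large spheres about $x$, and hence has a zero. Thus the resolvent $J_G$ is defined everywhere.

Let $J_G(x)=(y,h)$, so that $x=\exp_{(y,h)}A_G(y,h)$. Write $\beta=\beta(h)$ and $\nu=\|A_G(y,h)\|\ge\beta$. Integrating the geodesic equations gives

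$$\pi x-y=\int_0^1\frac{f(y)\,dt}{(\cosh\nu t-\frac\beta\nu\sinh\nu t)^2}=\frac{f(y)}{\nu\coth\nu-\beta},$$

and

$$\nu\coth\nu-\beta\ge\frac{2\beta}{e^{2\beta}-1}\ge\frac1\Lambda.$$

These expressions are understood by continuity when $\nu$ or $\beta$ is zero. Put $a=L^{-1}(y)=y+\Lambda f(y)$. We obtain two facts:

(a) $\pi x$ lies between $u_*$ and $a$;

(b) every $\bar q$-contraction that agrees with $G$ at $a$ gives the same resolvent value at $x$.

Now use the functions $G_\pm$ from the proof of Lemma 2(i), with factor $\bar q$. Suppose that $x$ is requested, and assume by symmetry that $\pi x\le(u_-+u_+)/2$. Reply $J_{G^\circ}(x)$, with $G^\circ$ as in (2.6). Since $G^\circ$ fixes $u_+$, fact (a) gives $a\le\pi x\le(u_-+u_+)/2$. Update $G_\pm$ as if $a$ had been requested. By (b), after $n$ requests both $J_{G_-}$ and $J_{G_+}$ agree with all replies. Moreover,

$$u_+-u_-\ge2\left(\frac{\bar q}{1+\bar q}\right)^n.$$

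Finally, let $x$ be an $\varepsilon$-fixed point of $J_G$, and write $J_G(x)=(y,h)$. Then $f(y)^2/h^2+\beta(h)^2\le\varepsilon^2$. If $h\ge eh_*$, this forces $f(y)=0$. In every case, $|f(y)|\le\varepsilon eh_*$, and hence $|y-u_*|\le eh_*$. By (a),

$$|\pi x-u_*|\le(1+\Lambda\varepsilon)\,eh_*\le e^{2+2\varepsilon-R}.$$

The returned point satisfies this for both $u_*=u_-$ and $u_*=u_+$. Thus $(\bar q/(1+\bar q))^n\le e^{2+2\varepsilon-R}$. Letting $\bar q\to q^2$ proves (ii). □

Since $\rho_{m-1}(2\varepsilon)>2\varepsilon$, Proposition 2 shows that extrapolation asymptotically more than halves the worst-case number of resolvent evaluations on every $\mathbb H^m$.

### 4.2. Equilibrium problems

Let $Q\subset\mathbb H^m$ be nonempty, closed and convex. Let $\psi:Q\times Q\to\mathbb R$ be monotone, that is, $\psi(x,y)+\psi(y,x)\le0$. An *equilibrium point* is a point $x\in Q$ with $\psi(x,y)\ge0$ for all $y\in Q$. The resolvent of $\psi$ is

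$$R_\mu^\psi(x)=\left\{z\in Q:\ \psi(z,y)\ge\tfrac1\mu\langle\exp_z^{-1}x|\exp_z^{-1}y\rangle\ \ \forall y\in Q\right\}.$$

On its domain it is single-valued and firmly nonexpansive, and its fixed points are the equilibrium points [22].

**Theorem 4.** *Fix $m\ge2$ and $\varepsilon,\mu>0$. Consider monotone bifunctions whose resolvent is defined on all of $\mathbb H^m$ and which have an equilibrium point in $B(o,R)$. An $\varepsilon$-fixed point of $R_\mu^\psi$ can be found with $(1+o(1))R/\rho_{m-1}(2\varepsilon)$ evaluations as $R\to\infty$. For $m=2$, the constant is optimal over this class.*

*Proof.* The upper bound is Theorem 3(i). For the lower bound, take $Q=\mathbb H^2$ and $\psi(x,y)=\langle A(x)|\exp_x^{-1}y\rangle$, with $A$ from Theorem 3(ii). Then $\psi$ is monotone and $R_\mu^\psi=J_\mu^A$. □

## 5. Examples

The numbers below are values of the proved formulas, not results of experiments.

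**Example 1.** The orthant $\mathbb R^m_{++}$ with the metric $\sum_i dx_i^2/x_i^2$, used in [1], is flat. For $\varepsilon\le1\le R$, Theorem 2(i) shows that $1+m(m+1)\ln(4R/\varepsilon)$ evaluations suffice. Here extrapolation reduces a linear cost to a logarithmic one.

**Example 2.** Table 1 gives the asymptotic cost on the hyperbolic plane.

**Table 1.** Worst-case evaluations per unit of distance on $\mathbb H^2$, as $R\to\infty$.

| $\varepsilon$ | Interpolating methods | Optimum for nonexpansive mappings | Optimum for resolvents |
|---|---|---|---|
| $1$ | $\ge1$ | $0.761$ | $0.470$ |
| $0.1$ | $\ge10$ | $1.343$ | $1.253$ |
| $0.01$ | $\ge100$ | $1.432$ | $1.422$ |

Both optimal values tend to $1/\ln2$ as $\varepsilon\to0$. On $\mathbb H^3$, the curved test space of [1], Lemma 2 places the optimal value for nonexpansive mappings between $1/\ln(1+e^\varepsilon)$ and $4.37$, for every $\varepsilon>0$.

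**Example 3.** Consider the positive definite matrices of order at least $2$, with the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$. This space contains a totally geodesic plane of curvature $-1/2$, so (3.10) holds with $\kappa=1/\sqrt2$. For fixed $\varepsilon$, no deterministic inertial scheme improves the linear dependence on $R$ of the Halpern algorithm.

## 6. Conclusions

For fixed dimension and tolerance, we have identified the asymptotically optimal cost of the nonexpansive fixed point problem on hyperbolic space. It is governed by the best convergence rate for Euclidean contractions in one dimension less, and it cannot be attained by interpolation alone. On Hadamard manifolds with curvature at least $-1$, volume growth determines the cost up to a logarithmic factor.

Two questions remain. We have no closed formula for $\rho_k(\varepsilon)$ when $k\ge2$. We also do not know whether the factor $\ln R$ in Theorem 2(ii) can always be removed, as it can on nonflat symmetric spaces.
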